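# Frobenius Integrability and the Fluctuations of a General Iterative Method for an Infinite Family of Nonexpansive Mappings in Hilbert Spaces

Claude

*Autonomous unpublished manuscript*

We determine when the strong convergence of the Wangkeeree–Kamraksa method can be strengthened to finite quadratic variation. The mappings are defined on a whole Hilbert space, and the limit is selected by the strongly monotone operator $G=A-\gamma f$. For $\alpha_n=n^{-a}$, $0<a<1$, and constant remaining parameters, all orbits have finite quadratic variation if and only if $G$ satisfies the Frobenius condition on every three-dimensional affine subspace. When this condition fails, projections onto half-spaces give counterexamples for every admissible choice of parameters. For the power-law parameters above, the worst exponent of the number of $\varepsilon$-fluctuations in $\mathbb R^d$ equals $2$ for $d=2$, exceeds $2$ for $d\ge3$, and lies between constant multiples of $d^{1/3}/\log d$ and $\sqrt{d\log d}$.

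## 1. Introduction

Let $H$ be a real Hilbert space and $P_C$ the metric projection onto a nonempty closed convex set $C\subset H$. We write $F(T)$ for the fixed point set of $T$, and $\mathrm{VI}(B,C)$ for the set of $u\in C$ with $\langle Bu,v-u\rangle\ge0$ for all $v\in C$. Our standing assumptions are these:

(i) $T_1,T_2,\ldots:H\to H$ are nonexpansive, $B:H\to H$ is $\alpha$-inverse-strongly monotone, and $F=\bigcap_iF(T_i)\cap\mathrm{VI}(B,C)\ne\emptyset$;

(ii) $A$ is linear and self-adjoint, with $\overline\gamma I\le A\le I$ for some $\overline\gamma>0$;

(iii) $f:H\to H$ is a contraction with constant $\rho$, and $\gamma>0$ satisfies $\gamma\rho<\overline\gamma$.

Then $G=A-\gamma f$ is strongly monotone with constant $\sigma=\overline\gamma-\gamma\rho$ and Lipschitz with constant $L=1+\gamma\rho$.

Extending the viscosity method of Moudafi [2], Marino and Xu [3] approximated, for one nonexpansive mapping, the solution $q\in F$ of

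$$\langle Gq,p-q\rangle\ge0,\quad\forall p\in F.\tag{1.1}$$

Wangkeeree and Kamraksa [1] treated an infinite family. Given weights $0<\mu_i\le\mu<1$, put

$$U_{n,n+1}=I,\qquad U_{n,i}=\mu_iT_iU_{n,i+1}+(1-\mu_i)I,\qquad W_n=U_{n,1}.$$

Their scheme is

$$\begin{aligned}z_n&=\gamma_nx_n+(1-\gamma_n)W_nx_n,\\ y_n&=\beta_nx_n+(1-\beta_n)W_nz_n,\\ x_{n+1}&=\alpha_n\gamma f(x_n)+\delta_nx_n+((1-\delta_n)I-\alpha_nA)P_C(y_n-\lambda_nBy_n).\end{aligned}\tag{1.2}$$

We define all mappings on $H$ because $x_{n+1}$ need not lie in $C$. The parameters are called *admissible* if $\alpha_n,\beta_n,\gamma_n,\delta_n\in[0,1]$ and the conditions of [1] hold:

- (C1) $\alpha_n\to0$ and $\sum\alpha_n=\infty$;
- (C2) $0<\liminf\delta_n\le\limsup\delta_n<1$;
- (C3) $\inf_n\{(1+\beta_n)\gamma_n-2\beta_n\}>0$;
- (C4) $\beta_{n+1}-\beta_n\to0$ and $\gamma_{n+1}-\gamma_n\to0$;
- (C5) $\sum|\lambda_{n+1}-\lambda_n|<\infty$ and $0<\inf\lambda_n\le\sup\lambda_n<2\alpha$.

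They are called *regular* if, in addition, $\alpha_n=n^{-a}$ with $0<a<1$ and the other four sequences are constant.

No rate of convergence for (1.2) is uniform in the family, since identity mappings can postpone any constraint. One can still ask how much an orbit $x=\{x_n\}$ oscillates. Its *quadratic variation* is

$$V_2(x)=\sup_{n_1<n_2<\cdots}\sum_k\|x_{n_{k+1}}-x_{n_k}\|^2.$$

Its number of *$\varepsilon$-fluctuations*, $J_\varepsilon(x)$, is the largest number of pairs $m_1<n_1\le m_2<n_2\le\cdots$ with $\|x_{n_k}-x_{m_k}\|\ge\varepsilon$. Note that $\varepsilon^2J_\varepsilon\le V_2$.

Bounds of this kind are known for ergodic averages [4, 5]. For constant $f$ and $A=I$, Halpern's argument gives $J_\varepsilon=O(\varepsilon^{-2})$ for the implicit approximating path; see Kohlenbach [6]. For general selection operators, Körnlein [7] and Kohlenbach and Pinto [8] obtained rates of metastability, a weaker type of information. Sulaver [9] recently obtained convergence rates for $W$-mapping schemes under additional error bounds.

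It is observed in [1, 3] that (1.1) describes a minimization problem when $\gamma f$ has a potential. No potential is needed for convergence. We show that a weakened form of this hypothesis is exactly what finite quadratic variation requires. For $x_0\in H$ and a linear isometry $E:\mathbb R^3\to H$, call the Lipschitz vector field $X(y)=E^*G(x_0+Ey)$ a *section* of $G$. We say that $G$ is *integrable* if every section satisfies the Frobenius condition

$$X\cdot\operatorname{curl}X=0\quad\text{almost everywhere}.\tag{1.3}$$

This is vacuous when $\dim H\le2$.

Theorem 3.1 states that all orbits with regular parameters have finite quadratic variation if and only if $G$ is integrable. Theorem 3.2 bounds the possible failure in $\mathbb R^d$: for regular parameters, $J_\varepsilon$ is polynomial in $1/\varepsilon$ of degree $O(\sqrt{d\log d})$, whatever the contraction constant, and degree of order $d^{1/3}/\log d$ occurs. To our knowledge, both results are new. We do not close the gap between the last two bounds.

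## 2. Preliminaries

The letters $c$ and $M$ denote positive constants that may depend on the data and change from line to line.

**Lemma 2.1** (see [1, Theorems 3.1 and 4.1]). *If $C=H$, $B=0$, and the parameters are admissible, then the sequence (1.2) converges strongly to the unique solution of (1.1).*

A finite or infinite sequence $q=\{q_j\}$ is called a *chain* if

$$\langle Gq_i,q_j-q_i\rangle\ge0\quad\text{for all }i<j.\tag{2.1}$$

Strong monotonicity then gives

$$\langle Gq_j,q_j-q_i\rangle\ge\sigma\|q_j-q_i\|^2\quad\text{for all }i<j.\tag{2.2}$$

Let $S_\varepsilon(q)$ be the number of indices $j$ with $\|q_{j+1}-q_j\|\ge\varepsilon$. The next three lemmas reduce our problem to one about chains.

**Lemma 2.2.** *A bounded infinite chain converges strongly. If $G$ vanishes at its limit, then the chain is constant.*

*Proof.* Let $u$ be a weak cluster point. By (2.1), $\langle Gq_i,u-q_i\rangle\ge0$ for every $i$, so

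$$\sigma\|u-q_i\|^2\le\langle Gu,u-q_i\rangle.$$

Thus every weakly convergent subsequence converges strongly, and the second assertion holds. Two cluster points $u,v$ satisfy $\langle Gu,v-u\rangle\ge0$ and $\langle Gv,u-v\rangle\ge0$, so they coincide. □

**Lemma 2.3.** *If the parameters are regular, then $x_n=q_n+e_n$, where $\{q_n\}$ is a bounded chain and $V_2(e)<\infty$.*

*Proof.* Fix $p\in F$, and let $R_n$ be the mapping that sends $x_n$ to $P_C(y_n-\lambda_nBy_n)$ in (1.2). It is nonexpansive and fixes $p$. Since $\|W_{n+1}x-W_nx\|\le2\mu^{n+1}\|x-p\|$, there is a nonexpansive $R$ with $\|R_nx-Rx\|\le M\mu^n\|x-p\|$. Put $\theta=1-\delta_n$ and

$$\Phi_t(x)=t\gamma f(x)+(1-\theta)x+(\theta I-tA)Rx=x-tGx-(\theta I-tA)(x-Rx).$$

For $0<t\le\theta$, this mapping has Lipschitz constant at most $1-\sigma t$ and sends $p$ to $p-tGp$. The same holds with $R_n$ in place of $R$. Hence $\{x_n\}$ is bounded and $x_{n+1}=\Phi_{\alpha_n}(x_n)+O(\mu^n)$.

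Let $q_n$ be the zero of the strongly monotone Lipschitz operator $\theta(I-R)+\alpha_nG$. Monotonicity of $I-R$ gives $\|q_n-p\|\le\|Gp\|/\sigma$ and

$$(\alpha_m-\alpha_n)\langle Gq_m,q_n-q_m\rangle\ge\sigma\alpha_n\|q_n-q_m\|^2,\quad m<n.$$

So $\{q_n\}$ is a bounded chain and $\|q_{n+1}-q_n\|=O(1/n)$. Moreover,

$$\Phi_{\alpha_n}(q_n)-q_n=\alpha_nA(q_n-Rq_n)=O(\alpha_n^2).$$

For large $n$ it follows that

$$\begin{aligned}\|e_{n+1}\|&\le(1-\sigma\alpha_n)\|e_n\|+O(\alpha_n^2+1/n),\\ \|x_{n+1}-x_n\|&\le(1-\sigma\alpha_n)\|x_n-x_{n-1}\|+O(\alpha_n/n).\end{aligned}$$

A nonnegative sequence with $u_{n+1}\le(1-\sigma n^{-a})u_n+O(n^{-a-b})$, $b>0$, is $O(n^{-b})$. This follows by induction, because $n^{-b}-(n+1)^{-b}=o(n^{-a-b})$. Therefore $\|e_{n+1}-e_n\|=O(1/n)$, and $\|e_n\|=O(n^{-b})$ with $b=\min\{a,1-a\}$. Consequently

$$\|e_n-e_m\|^2\le Mm^{-b}\min\{1,(n-m)/m\},\quad m<n.$$

For nonoverlapping intervals $[m,n]$ with $2^k\le m<2^{k+1}$, the minima add up to at most $2$. Summing over $k$ gives $V_2(e)<\infty$. □

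**Lemma 2.4.** *Let $q$ be a bounded infinite chain on which $G$ does not vanish. Fix admissible parameters, weights $\mu_i$, and $x_1$, and take $C=H$, $B=0$. There are projections $T_i$ onto closed half-spaces with a common point such that $J_{\varepsilon/2}(x)\ge S_\varepsilon(q)$ for all $\varepsilon>0$.*

*Proof.* Put $H_j=\{y:\langle Gq_j,y-q_j\rangle\ge0\}$. Choose $\eta_j>0$ smaller than a quarter of each nonzero distance from $q_j$ to a neighbouring term.

Let $n_0=1$, and suppose that the $T_i$ with $i<n_{j-1}$ have been chosen among $P_{H_1},\ldots,P_{H_{j-1}}$. Provisionally set $T_i=P_{H_j}$ for all $i\ge n_{j-1}$. The resulting set $F$ contains $q_j$ and lies in $H_j$, so $q_j$ solves (1.1). By Lemma 2.1, $\|x_{n_j}-q_j\|<\eta_j$ for some $n_j>n_{j-1}$. Keep the $T_i$ with $i<n_j$ and continue.

Since $W_n$ involves only $T_1,\ldots,T_n$, later choices do not change $x_{n_j}$. Every $H_j$ contains $\lim q_i$, and the choice of $\eta_j$ gives the inequality. □

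The next proof contains the case we need of the Frobenius theorem for Lipschitz distributions, which is due to Simić [10].

**Lemma 2.5.** *Let $G$ be integrable and $Gq\ne0$. There are a ball $U$ about $q$ and a bounded function $\Psi:U\to\mathbb R$ such that*

$$\Psi(b)-\Psi(a)\ge c\|b-a\|^2\quad\text{whenever }a,b\in U\text{ and }\langle Ga,b-a\rangle\ge0.$$

*Proof.* Put $e=Gq/\|Gq\|$ and write points as $q+w+ze$ with $w\perp e$. Near $q$ we have $G=\nu(e-g)$, where $\nu=\langle G,e\rangle$ lies between positive constants and $g(w,z)\perp e$ is Lipschitz. For small $w$ and $s$, let $u(w,s)=y(1)$, where

$$y'(t)=\langle g(tw,y(t)),w\rangle,\qquad y(0)=s.$$

By Gronwall's inequality, $u$ is Lipschitz and its difference quotients in $s$ lie in $[1/2,2]$. Hence $u(w,\Psi(w,z))=z$ defines a Lipschitz function $\Psi$ on a ball $U$.

We claim that, for every $v\perp e$,

$$\partial_vu(w,s)=\langle g(w,u(w,s)),v\rangle.\tag{2.3}$$

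If $\dim H\le2$, this follows from the definition. Otherwise restrict $w$ and $v$ to a plane in $e^\perp$, with orthonormal coordinates. Condition (1.3) becomes

$$\kappa(g):=\partial_1g_2-\partial_2g_1+g_1\partial_zg_2-g_2\partial_zg_1=0\quad\text{a.e.}$$

Let $g^k$ be mollifications of $(g_1,g_2)$, with corresponding solutions $y^k$. The functions $\kappa(g^k)$ are uniformly bounded and tend to $0$ almost everywhere. Differentiation shows that $\eta(t)=\partial_vy^k-t\langle g^k(tw,y^k),v\rangle$ satisfies

$$\eta'=\langle\partial_zg^k,w\rangle\eta+t(v_1w_2-v_2w_1)\,\kappa(g^k)(tw,y^k),\qquad\eta(0)=0.$$

For fixed $t>0$, the map $(w,s)\mapsto(tw,y^k(t))$ is injective with Jacobian at least $t^2/2$. So the last term tends to $0$ in $L^1(dw\,ds)$. Dominated convergence in $t$ gives $\eta(1)\to0$ in $L^1$. As $y^k\to y$ uniformly, (2.3) holds in the sense of distributions. Its right side is continuous, so it holds pointwise.

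Now write $x(t)=a+t(b-a)$ in coordinates as $(w(t),z(t))$. Then

$$\psi(t):=z'-\langle g,w'\rangle=\frac{\langle Gx(t),b-a\rangle}{\nu}\ge ct\|b-a\|^2.$$

With $s=\Psi(x(t))$, (2.3) gives $z(t+\tau)-u(w(t+\tau),s)=\tau\psi(t)+o(\tau)$. Therefore $(\Psi\circ x)'\ge\psi/2$ almost everywhere, and we integrate over $[0,1]$. □

The counterexamples come from a model on $\mathbb C^m\times\mathbb R$. Put $\omega(w,w')=\operatorname{Im}\sum_k\overline{w_k}w_k'$ and, for $\Lambda>0$,

$$h_\Lambda\big((w,z),(w',z')\big)=z'-z+\omega(w,w')-\Lambda|w'-w|^2.$$

Given $0<r<1$ and points $a_j=(w_j,z_j)$, $1\le j\le N$, define

$$\psi_j(u,z)=\big(w_j+ru,\ z_j+r^2z-r\omega(w_j,u)\big).$$

For $y=(u,z)$, $y'=(u',z')$ and $\Delta=w_j-w_i$, expansion gives

$$h_\Lambda(\psi_iy,\psi_jy')=h_\Lambda(a_i,a_j)+r^2h_\Lambda(y,y')-r\omega(\Delta,u+u')-2\Lambda r\langle\Delta,u'-u\rangle,\tag{2.4}$$

with the real inner product. We call these data an *$(N,r)$-pattern* if there is a cylinder $Q=\{|w|\le R_1,\ |z|\le R_2\}$, $R_1,R_2>0$, such that $\psi_j(Q)\subset Q$ for all $j$ and (2.4) is positive for all $i<j$ and $y,y'\in Q$.

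Part (i) below follows the use of iterated helices by Antonelli and Young [11] for vertical curves in the Heisenberg group. Part (ii) adapts the random sampling behind the approximate rank bound for triangular matrices in [12].

**Lemma 2.6.** (i) *For $m=1$ and every $\Lambda>0$, there is an $(N,r)$-pattern with $Nr^2>1$.*

(ii) *Let $N\ge2$, $m\ge50\log^3(\pi N)$, and $\vartheta=1/(5\log(\pi N))$. For $\Lambda=\vartheta/8$, there is an $(N,\vartheta/40)$-pattern.*

*Proof.* (i) Put $k=1/(2+4\Lambda)$ and $a(t)=(\varrho e^{\mathrm ikt/\varrho^2},t)$ for $|t|\le1/2$. For $\tau>0$,

$$\chi(\tau):=h_\Lambda(a(t),a(t+\tau))=\tau+\varrho^2\sin\frac{k\tau}{\varrho^2}-2\Lambda\varrho^2\Big(1-\cos\frac{k\tau}{\varrho^2}\Big).$$

Thus $\chi(\tau)\ge\tau/2$, and $\chi(\tau)/\tau\to1+k$ as $\tau\to0$.

Take $R_1=2\varrho$ and $R_2=1/2+\varrho$. On $Q\times Q$ we have $h_\Lambda\ge-M_0$, where $M_0=1+2\varrho+(4+16\Lambda)\varrho^2$. Fix a small $\varrho$ and $b>1$ with $bM_0<1+k$. Then fix $\tau_0,\eta>0$ with $\chi(\tau)\ge(bM_0+\eta)\tau$ on $(0,\tau_0]$.

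Let $a_j=a(j/N-1/2)$ and $r=\sqrt{b/N}$. For $\tau=(j-i)/N>0$ we have $|\Delta|\le k\tau/\varrho$, so (2.4) is at least

$$\chi(\tau)-bM_0/N-Mr\tau.$$

This is at least $(\eta-Mr)\tau$ if $\tau\le\tau_0$, and at least $\tau_0/2-bM_0/N-Mr$ otherwise. For large $N$, both bounds are positive and $\psi_j(Q)\subset Q$.

(ii) Let $\xi$ have density $1/(t\log(\pi N))$ on $[1/N,\pi]$. For $1\le n<N$,

$$\mathbb E\sin(n\xi)=\frac1{\log(\pi N)}\int_{n/N}^{n\pi}\frac{\sin t}t\,dt\ge2\vartheta,$$

because $\int_0^{n\pi}t^{-1}\sin t\,dt\ge\int_0^{2\pi}t^{-1}\sin t\,dt>1.4$. Since $(N-1)e^{-m\vartheta^2/2}<1$, Hoeffding's inequality provides $\xi_1,\ldots,\xi_m$ with $m^{-1}\sum_k\sin(n\xi_k)\ge\vartheta$ for all these $n$.

Put $w_j=m^{-1/2}(e^{\mathrm ij\xi_k})_{k\le m}$, $z_j=0$, $R_1=2$ and $R_2=1$. Then $\psi_j(Q)\subset Q$, and $h_\Lambda(a_i,a_j)\ge\vartheta-4\Lambda=\vartheta/2$ for $i<j$. The other terms of (2.4) have total modulus at most $7r^2+8r+16\Lambda r\le10r=\vartheta/4$. □

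We now transfer the model to an actual operator. The next lemma uses only the Lipschitz continuity of $G$.

**Lemma 2.7.** *Let $x(t)=x_0+te$ with $\|e\|=1$, and let $Z\subset\mathbb R$ be a compact set of positive measure on which $\langle Gx(t),e\rangle>0$.*

(i) *If $\dim H\ge2$, there is a bounded chain $q$, on which $G\ne0$, with $\limsup_{\varepsilon\to0}\varepsilon^pS_\varepsilon(q)=\infty$ for every $p<2$.*

(ii) *Suppose that $h_\Lambda$ has an $(N,r)$-pattern with $Nr^2>1$, and that $G$ has derivatives $D_t$ with*

$$G(x(t)+v)=Gx(t)+D_tv+o(\|v\|)\quad\text{uniformly for }t\in Z.\tag{2.5}$$

*Suppose also that there are real-linear maps $E_t:\mathbb C^m\to(Gx(t))^\perp$ and symmetric bilinear forms $b_t$ such that, for $t\in Z$,*

$$\begin{gathered}c|w|\le\|E_tw\|\le M|w|,\qquad0\le b_t(w,w)\le\Lambda|w|^2,\\ \langle D_tE_tw,E_tw'\rangle=2b_t(w,w')+\omega(w,w').\end{gathered}\tag{2.6}$$

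*Then there is such a chain for $p=2$. If the remainder in (2.5) is uniformly $O(\|v\|^2)$, there is one for*

$$p=2+\frac{\log(Nr^2)}{8\log(1/r)}.\tag{2.7}$$

*Proof.* First we show how to join small chains. Fix $M_1\ge1$, and call $a$ a *$(t,s)$-point* if

$$\|a-x(t)\|\le M_1s,\qquad|\langle Gx(t),a-x(t)\rangle|\le M_1s^2.$$

Let $c_0=\min_Z\langle Gx(t),e\rangle$. For $t<t'$ in $Z$, a $(t,s)$-point $a$ and a $(t',s)$-point $a'$ satisfy

$$\begin{aligned}\langle Ga,a'-a\rangle&=(t'-t)\langle Ga,e\rangle+\langle Ga,a'-x(t')\rangle-\langle Ga,a-x(t)\rangle\\&\ge(t'-t)(c_0-2LM_1s)-2(M_1+LM_1^2)s^2.\end{aligned}$$

Hence there is $M_2$ such that, for small $s$, this is nonnegative whenever $t'-t\ge M_2s^2$. Also $Ga\ne0$ for small $s$.

Choose compact sets $Z_l\subset Z$ of positive measure with $\max Z_l<\min Z_{l+1}$. Let $s_l$ be small and decreasing, with $M_2s_l^2\le\min Z_{l+1}-\max Z_l$. A maximal $M_2s_l^2$-separated subset of $Z_l$ has at least $|Z_l|/(2M_2s_l^2)$ elements. At each of its elements $t$, place a finite chain of $(t,s_l)$-points. Listing all these chains in increasing order of $t$ gives one bounded chain.

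(i) Use the two-point chains $x(t)$, $x(t)+s_lv_t$, where $v_t\perp Gx(t)$ is a unit vector. If the $s_l$ are small enough, then $S_{s_l}\ge s_l^{-2+1/l}$.

(ii) Choose $y^0=(0,0)$ and $y^1=(u,R_2)$ in $Q$, with $u\ne0$ and $h_\Lambda(y^0,y^1)>0$. Order the $2N^k$ points $\psi_{j_1}\cdots\psi_{j_k}y^i$ lexicographically in $(j_1,\ldots,j_k,i)$. By (2.4), each $\psi_j$ multiplies $h_\Lambda$ by $r^2$. By compactness of $Q$, every increasing pair of these points therefore has $h_\Lambda\ge cr^{2k}$. In $N^k$ consecutive pairs, the first coordinates are at distance $|u|r^k$.

Define

$$\iota(w,z)=x(t)+sE_tw+s^2\,\frac{z-b_t(w,w)}{\langle Gx(t),e\rangle}\,e.$$

For a suitable $M_1$ and $s\le1$, the set $\iota(Q)$ consists of $(t,s)$-points. By (2.5) and (2.6), uniformly for $t\in Z$ and $y=(w,z)$, $y'=(w',z')$ in $Q$,

$$\begin{aligned}s^{-2}\langle G\iota y,\iota y'-\iota y\rangle&=z'-z+\omega(w,w')-b_t(w'-w,w'-w)+o(1)\\&\ge h_\Lambda(y,y')+o(1).\end{aligned}$$

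Thus, for large $k$ and sufficiently small $s\le r^{3k}$, the images of our points form a chain with $N^k$ steps of length at least $csr^k$. If the remainder in (2.5) is quadratic, the error above is $O(s)$, and $s=r^{3k}$ is allowed.

At stage $l$, take $k=k_l$ so large that the requirements on $s_l$ hold and $|Z_l|(Nr^2)^{k_l/2}\ge l$. With $\varepsilon_l=cs_lr^{k_l}$ we obtain

$$\varepsilon_l^2S_{\varepsilon_l}\ge c|Z_l|(Nr^2)^{k_l}\ge cl(Nr^2)^{k_l/2}.$$

This proves the assertion for $p=2$. In the quadratic case $\varepsilon_l=cr^{4k_l}$, which gives (2.7). □

The last lemma improves the exponent $O(D)$ that a volume argument would give. It uses Gaussian tilting in the manner of Eldan [13], and Bernstein's inequality as in Pisier's estimate of the $K$-convexity constant [14].

**Lemma 2.8.** *There is an absolute constant $C_0$ with the following property. Let $D\ge2$ and $K=\lceil C_0\sqrt{D\log D}\rceil$, and let $\Omega$ be a real skew-symmetric $D\times D$ matrix with $\|\Omega\|\le1$. Suppose that $0<\eta\le3$ and that $(w_i,z_i)\in\mathbb R^D\times\mathbb R$, $1\le i\le N$, satisfy $|w_i|\le1$, $|z_i|\le1$ and*

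$$z_j-z_i+w_i^T\Omega w_j\ge\eta\quad\text{for all }i<j.$$

*Then $N\le(6/\eta)^{12K}$.*

*Proof.* Write $h((w,z),(w',z'))=z'-z+w^T\Omega w'$. We construct a configuration of at least $Ne^{-8K}$ points satisfying the same hypotheses with $2\eta$ in place of $\eta$, and possibly another $\Omega$. No configuration has two points when $\eta>3$, so iteration proves the lemma. If $N<2^K$, one point suffices. Assume therefore that $N\ge n:=2^K$.

*Step 1: random tilts.* Take $n$ consecutive blocks of $N'=\lfloor N/n\rfloor$ indices each. For $g\in\mathbb R^D$, let $\nu_{k,g}$ be the probability measure on the $k$th block proportional to $\exp(\sqrt K\langle g,w_i\rangle)$. Let $a_k(g)$ and $m_k(g)$ be the means of $(w_i,z_i)$ and of $w_i$ under this measure. For a standard Gaussian vector $g$, put

$$\Sigma_k=\mathbb E\operatorname{Cov}_{\nu_{k,g}}(w).$$

Then $\operatorname{tr}\Sigma_k\le1$, and Gaussian integration by parts gives $\mathbb E\,m_k(g)g^T=\sqrt K\,\Sigma_k$. The relative entropy of $\nu_{k,g}$ with respect to the uniform measure on the block is

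$$\operatorname{Ent}(\nu_{k,g})=\sqrt K\langle g,m_k(g)\rangle-\log\Big(\frac1{N'}\sum_ie^{\sqrt K\langle g,w_i\rangle}\Big).$$

The logarithm has nonnegative expectation by Jensen's inequality, so

$$\mathbb E\operatorname{Ent}(\nu_{k,g})\le K.\tag{2.8}$$

*Step 2: the covariances interact weakly.* Put $[\Sigma,\Sigma']=\operatorname{tr}(\Sigma\Omega\Sigma'\Omega^T)$. This form is symmetric, and it is nonnegative on positive semidefinite matrices.

Let $g_1$ be a standard Gaussian vector, jointly Gaussian with $g$, such that $\mathbb E[g_1\mid g]=\Omega^Tg$. This is possible because $\|\Omega\|\le1$. Let $g_t=tg_1+\sqrt{1-t^2}\,\tilde g$, with $\tilde g$ an independent standard Gaussian vector, and put

$$\Phi(t)=\frac1n\sum_{k<l}\frac{\mathbb E\,h(a_k(g),a_l(g_t))}{l-k}.$$

As $h$ is antisymmetric and affine in each argument, $h(a_k(g),a_l(g_t))/(l-k)\ge0$ for all $k\ne l$. Apply Hilbert's inequality

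$$\Big|\sum_{k\ne l}\frac{\langle u_k,v_l\rangle}{l-k}\Big|\le\pi\Big(\sum|u_k|^2\Big)^{1/2}\Big(\sum|v_l|^2\Big)^{1/2}$$

to each of the three terms of $h$. It yields $0\le\Phi\le3\pi$.

Let $m_{l,j}$ be the Hermite component of $m_l$ of degree $j$. By Mehler's formula,

$$\mathbb E\,m_k(g)^T\Omega m_l(g_t)=\sum_{j\ge0}t^j\,\mathbb E\,m_k(g)^T\Omega m_{l,j}(g_1),\quad|t|<1.$$

Every coefficient has modulus at most $1$. Since $m_{l,1}(g_1)=\sqrt K\,\Sigma_lg_1$, the linear coefficient is $K[\Sigma_k,\Sigma_l]$. The $z$-coordinates contribute only a constant to $\Phi$, so its other coefficients have modulus at most $\sum_{j<n}1/j\le K$.

The Taylor polynomial of $\Phi$ of degree $j_0=\lceil\log_2K\rceil$ is therefore bounded by $3\pi+1$ on $[-1/2,1/2]$. Bernstein's inequality bounds its derivative at $0$ by $2j_0(3\pi+1)$. Hence

$$\frac Kn\sum_{k<l}\frac{[\Sigma_k,\Sigma_l]}{l-k}\le21\lceil\log_2K\rceil.\tag{2.9}$$

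*Step 3: one covariance is small in a suitable norm.* Let $\mathcal P$ be the set of positive definite $P$ with $|u^T\Omega v|^2\le(u^TPu)(v^TPv)$ for all $u,v$. The function

$$\tau(\Sigma)=\inf_{P\in\mathcal P}\operatorname{tr}(P\Sigma)$$

is concave and increasing on positive semidefinite matrices. If $\Sigma$ is positive definite, then $Y=\Sigma^{1/2}\Omega\Sigma^{1/2}$ is skew-symmetric, so $\Sigma^{-1/2}(|Y|+sI)\Sigma^{-1/2}\in\mathcal P$ for $s>0$. Thus

$$\tau(\Sigma)^2\le(\operatorname{tr}|Y|)^2\le D[\Sigma,\Sigma].$$

The bound $\tau(\Sigma)^2\le D[\Sigma,\Sigma]$ extends to singular $\Sigma$ by considering $\Sigma+sI$.

Suppose that $\tau(\Sigma_k)\ge1/12$ for all $k$. Take $C_0$ so large that $2^{K/2}\ge288D$. For each integer $j\in[K/2,K]$, divide the blocks into consecutive groups of size $2^j$. Concavity of $\tau$ and the bound $[\Sigma_k,\Sigma_k]\le1$ give, within each group,

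$$\sum_{k<l}[\Sigma_k,\Sigma_l]\ge\frac12\Big(\frac{4^j}{144D}-2^j\Big)\ge\frac{4^j}{576D}.$$

Multiply by $2^{-j}$ and sum over all groups and all $j$. A pair $k<l$ receives total weight at most $2/(l-k)$. So the left side of (2.9) is at least $K^2/(2304D)$, which is impossible when the absolute constant $C_0$ is large. We conclude that $\operatorname{tr}(P\Sigma_k)<1/12$ for some $k$ and some $P\in\mathcal P$.

*Step 4: rescaling.* By (2.8) and Markov's inequality, there is $g$ such that $\nu=\nu_{k,g}$ satisfies $\operatorname{Ent}(\nu)\le3K$ and $\operatorname{tr}(P\operatorname{Cov}_\nu(w))\le1/4$. Put $\bar w=m_k(g)$. The set $S$ of indices in this block with $|P^{1/2}(w_i-\bar w)|^2\le1/2$ has $\nu(S)\ge1/2$. Since

$$\operatorname{Ent}(\nu)\ge\nu(S)\log(N'/|S|)-\log2,$$

we get $|S|\ge N'e^{-6K}/4$.

The numbers $z_i+\bar w^T\Omega w_i$ lie in $[-2,2]$. For at least a quarter of $S$, they lie within $1/2$ of a single number $\bar z$. For these indices, take

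$$w_i'=\sqrt2\,P^{1/2}(w_i-\bar w),\qquad z_i'=2(z_i+\bar w^T\Omega w_i-\bar z),\qquad\Omega'=P^{-1/2}\Omega P^{-1/2}.$$

The norm bounds are preserved, and every value of $h$ is doubled. At least $N2^{-K}e^{-6K}/32\ge Ne^{-8K}$ points remain. □

## 3. Main Results

We say that $G$ *has counterexamples at exponent $p$* if the following holds. For all admissible parameters, all weights $0<\mu_i\le\mu<1$, and every $x_1$, there are projections $T_i$ onto closed half-spaces with a common point such that the orbit (1.2), with $C=H$ and $B=0$, satisfies

$$\limsup_{\varepsilon\to0}\varepsilon^pJ_\varepsilon(x)=\infty.$$

**Theorem 3.1.** *Let $H$ be a real Hilbert space, and let $G=A-\gamma f$ satisfy the standing assumptions.*

(i) *If $G$ is integrable, then every orbit of (1.2) with regular parameters satisfies $V_2(x)<\infty$, and hence $J_\varepsilon(x)=O(\varepsilon^{-2})$.*

(ii) *If $G$ is not integrable, then it has counterexamples at exponent $2$, and these have $V_2(x)=\infty$. If in addition $f$ is of class $C^2$, it has counterexamples at some exponent $p>2$.*

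(iii) *If $\dim H\ge2$, then $G$ has counterexamples at every exponent $p<2$, whether or not it is integrable.*

*Proof.* (i) Since $V_2^{1/2}$ is subadditive, Lemma 2.3 shows that it suffices to treat a bounded chain. By Lemma 2.2, the chain is constant or converges to a point where $G\ne0$. In the second case, a tail of it lies in the ball of Lemma 2.5. Along any subsequence of this tail,

$$c\sum_k\|q_{n_{k+1}}-q_{n_k}\|^2\le\sum_k\big(\Psi(q_{n_{k+1}})-\Psi(q_{n_k})\big)\le2\sup|\Psi|.$$

The finitely many earlier terms add a bounded amount.

(ii) Let $X(y)=E^*G(x_0+Ey)$ be a section violating (1.3). It is monotone and $L$-Lipschitz, and $y\mapsto x_0+Ey$ carries its chains isometrically to chains of $G$. So we work with $X$ on $\mathbb R^3$.

There are a unit vector $e$, a number $c_1>0$, and a set of positive measure on which $X$ is differentiable and

$$\langle X,e\rangle>0,\qquad|X\cdot\operatorname{curl}X|\ge c_1|X|.$$

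By Fubini's theorem, some line $x(t)$ with direction $e$ meets this set in positive length. By Egorov's theorem, (2.5) holds on a compact set $Z$ of such $t$ with $|Z|>0$.

For $t\in Z$, choose an orthonormal basis $e_1,e_2$ of $X(x(t))^\perp$, ordered so that

$$\kappa_t:=\frac{\langle D_te_1,e_2\rangle-\langle D_te_2,e_1\rangle}2=\frac{|X\cdot\operatorname{curl}X|}{2|X|}(x(t))\in[c_1/2,L].$$

Put $E_tw=\kappa_t^{-1/2}\big((\operatorname{Re}w)e_1+(\operatorname{Im}w)e_2\big)$. The skew-symmetric part of $\langle D_tE_tw,E_tw'\rangle$ is $\omega(w,w')$. Its symmetric part is nonnegative and has norm at most $2L/c_1$. Thus (2.6) holds with $m=1$ and $\Lambda=L/c_1$.

Lemmas 2.6(i), 2.7(ii) and 2.4 now give counterexamples at exponent $2$. If $f$ is $C^2$, the remainder in (2.5) is quadratic, and we obtain the exponent (2.7).

(iii) Choose $x_0$ with $Gx_0\ne0$, and put $e=Gx_0/\|Gx_0\|$ and $Z=[0,1]$. By monotonicity, $\langle Gx(t),e\rangle>0$ on $Z$. Apply Lemmas 2.7(i) and 2.4. □

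Let $p_d$ be the infimum of the numbers $p$ such that $J_\varepsilon(x)=O(\varepsilon^{-p})$ as $\varepsilon\to0$ for every orbit of (1.2) in $\mathbb R^d$ with regular parameters. Here all data satisfying the standing assumptions are allowed, and the implied constant may depend on them.

**Theorem 3.2.** *We have $p_2=2$, and $p_d>2$ for $d\ge3$. There are absolute constants $c_*,C_*>0$ such that*

$$c_*\frac{d^{1/3}}{\log d}\le p_d\le C_*\sqrt{d\log d},\quad d\ge2.\tag{3.1}$$

*The lower bounds hold already for $A=I$, $\gamma=1$ and affine $f$.*

*Proof.* Theorem 3.1 gives $p_2=2$ and $p_d\ge2$. For $d\ge3$ and $0<\rho<1$, take

$$f(y)=(\rho y_2,-\rho y_1,0,\ldots,0).\tag{3.2}$$

The section of $I-f$ on the first three coordinates has $X\cdot\operatorname{curl}X=2\rho y_3$. Hence $p_d>2$ by Theorem 3.1(ii).

For the lower bound in (3.1), we may assume that $d$ is large. Put $m=\lfloor(d-1)/2\rfloor$ and $N=\lfloor\pi^{-1}e^{(m/50)^{1/3}}\rfloor$, and take $\Lambda$ and $r$ from Lemma 2.6(ii). Then $1/r=200\log(\pi N)$, so $Nr^2>1$. On $\mathbb R^d=\mathbb C^m\times\mathbb R\times\mathbb R^{d-2m-1}$, define

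$$G_0(w,z,y)=\big((2\Lambda+\mathrm i)w,\ 1+2\Lambda z,\ 2\Lambda y\big),\qquad f=I-\Lambda G_0.$$

The Lipschitz constant of $f$ is $(1-3\Lambda^2+4\Lambda^4)^{1/2}<1$, and $G=\Lambda G_0$ has the same chains as $G_0$.

Along $x(t)=(0,t,0)$, $t\in[0,1]$, the field $G_0$ satisfies (2.5) with no remainder. It satisfies (2.6) with $E_tw=(w,0,0)$ and $b_t(w,w)=\Lambda|w|^2$. Lemmas 2.7(ii) and 2.4 give counterexamples at exponent

$$\frac74+\frac{\log N}{8\log(200\log(\pi N))}\ge c_*\frac{d^{1/3}}{\log d}.$$

For the upper bound, write $x=q+e$ as in Lemma 2.3. Then $J_{2\varepsilon}(x)\le J_\varepsilon(q)+O(\varepsilon^{-2})$. Let $(m_k,n_k)$, $1\le k\le N$, be successive $\varepsilon$-fluctuations of $q$, and put $b_k=q_{n_k}$.

Fix $i<j$, and write $a=b_i$, $y=q_{m_j}$, $b=b_j$ and $\Gamma=\langle Gb,b-a\rangle$. By (2.1) and (2.2), we have $\sigma\|b-a\|^2\le\Gamma$ and

$$\begin{aligned}\sigma\|b-y\|^2&\le\Gamma-\langle Gb,y-a\rangle\le\Gamma+L\|b-a\|\|y-a\|\\&\le\Big(1+\frac L\sigma+\frac{L^2}{2\sigma^2}\Big)\Gamma+\frac\sigma2\|b-y\|^2.\end{aligned}$$

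Hence $\Gamma\ge c\varepsilon^2$. Adding $\langle Ga,b-a\rangle\ge0$ gives

$$\langle Gb_j,b_j\rangle-\langle Gb_i,b_i\rangle+\langle Gb_i,b_j\rangle-\langle Gb_j,b_i\rangle\ge c\varepsilon^2.$$

This has the form in Lemma 2.8, with $w_k=(Gb_k,b_k)\in\mathbb R^{2d}$, $z_k=\langle Gb_k,b_k\rangle$, and the standard symplectic matrix. Since the chain is bounded, a rescaling $(w,z)\mapsto(w/M,z/M^2)$ independent of $\varepsilon$ gives the required norm bounds. Therefore $N=O(\varepsilon^{-24K})$, where $K=\lceil C_0\sqrt{2d\log(2d)}\rceil$. □

*Remark 3.3.* The upper bounds need some restriction beyond (C1)–(C5). Take $H=\mathbb R$, $C=\{0\}$, $T_i=A=I$, $B=0$, $\gamma=1$, $f\equiv1$ and $\delta_n=1/2$. Then $\alpha_n=x_{n+1}-x_n/2$. For $\alpha_n=(2+(-1)^n)/(3\log(n+2))$, no power of $1/\varepsilon$ bounds $J_\varepsilon(x)$.

*Remark 3.4.* The true order of $p_d$ remains undetermined. The powers $1/3$ and $1/2$ in (3.1) parallel the bounds $O(\log^3N)$ and $\Omega(\log^2N)$ in [12] for the approximate rank of the $N\times N$ triangular matrix.

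## 4. Applications

We return to the potential function that appears in [1, 3]. The standing assumptions remain in force.

**Theorem 4.1.** *Suppose that $\dim H\le2$, or that $G=\nu\nabla\varphi$, where $\nu>0$ is locally Lipschitz and $\varphi$ is of class $C^1$. Then every orbit of (1.2) with regular parameters has finite quadratic variation. In particular, this holds when $\gamma f$ has a potential.*

*Proof.* If $\dim H\le2$, there is no section to check. Otherwise, every section is a locally Lipschitz multiple of a locally Lipschitz gradient. Its curl is $\nabla\nu\times\nabla\varphi$ almost everywhere, with $\nu$ and $\varphi$ restricted to the subspace, and this is orthogonal to the section. Apply Theorem 3.1(i). □

A potential is not necessary in general. For example, take $A=I$, $\gamma=1$ and $f(y)=(1-\nu(y))y$ on $\mathbb R^d$, where $1-\nu$ is smooth, nonradial, supported in the unit ball and small in $C^1$. For affine contractions in dimension at least three, however, a potential cannot be dispensed with.

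**Theorem 4.2.** *Let $\dim H\ge3$ and $f(y)=Sy+b$, with $S$ linear. All orbits of (1.2) with regular parameters have finite quadratic variation if and only if $S$ is self-adjoint. If $S$ is not self-adjoint, then $G$ has counterexamples at some exponent $p>2$.*

*Proof.* If $S$ is self-adjoint, Theorem 4.1 applies. Otherwise, some three-dimensional compression $Y=E^*(A-\gamma S)E$ is not symmetric. It is invertible by strong monotonicity. The corresponding section is then an affine bijection of $\mathbb R^3$ with constant nonzero curl, so it violates (1.3). Apply Theorem 3.1(ii). □

*Remark 4.3.* By (3.2), the quadratic bound valid for a constant $f$ is lost in $\mathbb R^3$ for contractions with arbitrarily small Lipschitz constant. The difference between dimensions two and three has a qualitative precedent in revealed preference theory, where (1.3) is the classical condition for the existence of a utility function; see [15].
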